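# Spurious Local Minima in Groupwise Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Groupwise sufficient dimension reduction estimates a direct sum envelope by minimizing a nonconvex least squares objective. We ask how many working dimensions each predictor group needs for this objective to be free of spurious local minima, whatever the predictor covariance. For working dimensions no smaller than the true ones, the answer is that a list of integers built from the spare dimensions must satisfy Landau's inequalities for tournament scores. At the population level, these inequalities are necessary and sufficient for all sublevel sets to be connected. When the kernel matrix spans the whole envelope, they are also necessary and sufficient for every second-order stationary point to be a global minimizer. With two groups, the latter conclusion holds for every kernel matrix if there is one spare dimension, or if the first canonical correlation between the groups is below 4/5. This constant is sharp. We also give a regression with twelve normal predictors in which groupwise sliced inverse regression, started at the assembled estimator, converges in probability to a subspace orthogonal to its target.

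**Keywords:** Canonical correlation; Direct sum envelope; Nonconvex optimization; Sliced inverse regression; Tournament scores

## 1 Introduction

Predictors often come from several distinct sources, and one wants a few indices from each. In the temperature reconstruction of Guo, Li, Lu, and Li (2015), for instance, 116 climate proxies fall into six groups, and each group is summarized by one index. Their method encloses a classical estimator, such as sliced inverse regression (SIR; Li, 1991), in the smallest subspace that respects the groups. They call this subspace the *direct sum envelope*.

SIR itself solves an eigenvalue problem, so it has no spurious local optima. The envelope is instead fitted by alternating least squares. Guo et al. report that the iteration often reached the global optimum from arbitrary starting values, although they advise trying several. There is a statistical reason for caution. When groups are correlated, one group can spend its index imitating the signal of another, which in turn imitates a third. No group may then be able to return to its own signal without first worsening the fit.

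In this article, we determine when such traps can occur, assuming that no working dimension is below the true one. Theorem 1 identifies exactly the working dimensions that are safe for every predictor covariance. For example, six single-index groups of at least five predictors each need a common working dimension of four. Theorem 2 gives the sharp correlation threshold for two groups. We then pass to the sample objective, and show that the starting value used by Guo et al. can lie inside a trap.

These results are related to several lines of work. First, the objective is a reduced-rank regression with one rank constraint per group (Velu, 1991; Li, Liu, and Chen, 2019). It also arises in distributed signal compression, where alternating algorithms are known to guarantee only local optimality (Gastpar et al., 2006). For one group, Baldi and Hornik (1989) showed that local minima are global. The closest result for several groups is that of Lin, Sun, and Zhang (2022) on sparse linear networks. In our terms, they exclude spurious valleys if no group is reduced, if the groups are uncorrelated, or if the target has rank one. They allow working dimensions below the true ones, but do not treat correlated groups that are reduced and carry several signals.

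Second, for a single matrix of rank $r^*$ fitted at rank $r$, Zhang (2022) and McRae and Zhang (2026) exclude spurious minima when a condition number is below $1+2\sqrt{r/r^*}$. This bound is sharp in their setting, and equals 3 when $r=r^*$. Our two-group threshold corresponds to a condition number of 9, and Theorem 1 involves no condition number.

Third, dimension counts give covariance-free rank bounds for factorized semidefinite programs with generic costs (Boumal et al., 2020; Waldspurger and Waters, 2020; Li, Liu, Ge, and Ye, 2026). Our sufficiency proof is in that spirit. Here, however, the spare dimensions of different groups can be pooled, and the count turns out to be exact.

Section 2 sets up the objective. Section 3 treats any number of groups, Section 4 two groups, and Section 5 the sample level. Section 6 gives examples and Section 7 a discussion. The Appendix contains the proofs.

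## 2 Profile objective function

Let $\mathbb R^p=\mathcal S_1\oplus\cdots\oplus\mathcal S_g$ be the decomposition into coordinate groups of sizes $p_\ell$, and let $\Sigma=\operatorname{var}(X)$ be positive definite. We write $\|\cdot\|$ for the Frobenius norm, $\langle A,A'\rangle=\operatorname{tr}(A^\top\Sigma A')$, and $\|A\|_\Sigma^2=\langle A,A\rangle$.

A classical method supplies a random matrix $U$. For SIR with centered predictors, $U=\Sigma^{-1}E(X\mid Y)$. We call $M=E(UU^\top)$ the *kernel matrix*. The direct sum envelope is $\mathcal T^*=\mathcal T_1^*\oplus\cdots\oplus\mathcal T_g^*$, where $\mathcal T_\ell^*$ is the projection of $\operatorname{span}(M)$ on $\mathcal S_\ell$. Put $d_\ell=\dim\mathcal T_\ell^*$ and $d=\sum d_\ell$.

Throughout, the working dimensions satisfy $d_\ell\le w_\ell\le p_\ell$. We call $e_\ell=w_\ell-d_\ell$ the number of *spare dimensions* of group $\ell$. Guo et al. minimize $E\|U-Bf\|_\Sigma^2$ over random matrices $f$ and block-diagonal matrices $B=b_1\oplus\cdots\oplus b_g$, with $b_\ell\in\mathbb R^{p_\ell\times w_\ell}$ of full column rank. Minimizing over $f$ leaves

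$$F(\mathcal T)=\operatorname{tr}\big[M\{\Sigma-\Sigma B(B^\top\Sigma B)^{-1}B^\top\Sigma\}\big],\qquad \mathcal T=\operatorname{span}(B).\tag{1}$$

This is a smooth function on the product $\mathbb G$ of the $g$ Grassmann manifolds. It is nonnegative, and vanishes exactly on $\mathbb G_0=\{\mathcal T:\mathcal T\supseteq\mathcal T^*\}$. The set $\mathbb G_0$ is itself a product of Grassmann manifolds, so it is connected.

**Definition 1.** A *second-order point* of $F$ is a stationary point with positive semidefinite Hessian. It is *spurious* if $F>0$ there, and *nondegenerate* if the Hessian is positive definite. We call $F$ *benign* if it has no spurious second-order point.

Since $F$ depends on $U$ only through $M$, we take $U$ from now on to be a fixed $p\times m$ matrix with $UU^\top=M$. A subscript $\ell$ denotes the block of rows belonging to group $\ell$. At a given $B$, put

$$Q=B^\top\Sigma B,\qquad f=Q^{-1}B^\top\Sigma U,\qquad R=U-Bf.$$

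Then $B^\top\Sigma R=0$ and $F=\|R\|_\Sigma^2$.

**Lemma 1.** *For block-diagonal $\Delta$, the value of $F$ at $\operatorname{span}(B+\Delta)$ is $\|R\|_\Sigma^2-2\langle R,\Delta f\rangle+H(\Delta)+O(\|\Delta\|^3)$, where*

$$H(\Delta)=\min_h\{\|\Delta f+Bh\|_\Sigma^2-2\langle R,\Delta h\rangle\}.\tag{2}$$

*With $\Lambda=Q^{-1}B^\top\Sigma\Delta$ and $\Delta^\perp=\Delta-B\Lambda$,*

$$H(\Delta)=\|\Delta^\perp f\|_\Sigma^2+2\langle R,\Delta\Lambda f\rangle-\|Q^{-1/2}\Delta^\top\Sigma R\|^2.\tag{3}$$

Every pair $(\Sigma,M)$ with $M\neq0$ arises from SIR, up to the scale of $M$. Let $u_1,\dots,u_m$ be the columns of $U$, let $X\sim N(0,\Sigma)$, and set

$$P(Y=\pm j\mid X)=\{1\pm c_j\tanh(u_j^\top X)\}/(2m),\qquad j=1,\dots,m.\tag{4}$$

Choose $c_j\in(0,1]$ inversely proportional to $E\operatorname{sech}^2(u_j^\top X)$. By Stein's identity, $\Sigma^{-1}E(X\mid Y=\pm j)=\pm c\,u_j$ for a constant $c>0$. Our counterexamples therefore occur in regressions with normal predictors for which SIR is exhaustive.

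## 3 Population-level landscape

A candidate subspace can miss at most $\bar k_\ell=\min(d_\ell,p_\ell-w_\ell)$ true directions of group $\ell$. We attach one integer to each.

**Definition 2.** The *scores* of group $\ell$ are the $\bar k_\ell$ integers $e_\ell,\ e_\ell+2,\ \dots,\ e_\ell+2(\bar k_\ell-1)$. The scores of all groups, pooled and sorted, are denoted by $s_1\le s_2\le\cdots$.

**Theorem 1.** *Fix integers $d_\ell\le w_\ell\le p_\ell$, $\ell=1,\dots,g$. The following are equivalent.*

*(a) The scores satisfy $s_1+\cdots+s_j\ge j(j-1)/2$ for every $j$.*

*(b) $F$ is benign for every $\Sigma$ and every $M$ of rank $d$ with envelope dimensions $d_1,\dots,d_g$.*

*(c) All sublevel sets of $F$ are connected, for every $\Sigma$ and every $M$, of any rank, with these envelope dimensions.*

*If (a) fails, then for some $\Sigma$ and some $M$ of rank $d$, $F$ has a spurious local minimizer that no path within its sublevel set joins to a global minimizer.*

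The rank condition in (b) says that $\operatorname{span}(M)$ is the whole envelope. It holds when the classical method is exhaustive and the central subspace is itself a direct sum over the groups. Without this condition, (c) still excludes strict spurious minimizers.

The inequalities in (a), with equality for the full list, are Landau's (1953) characterization of the numbers of wins in a round-robin tournament. Since the $k_\ell$ smallest scores of group $\ell$ sum to $k_\ell(k_\ell+e_\ell)-k_\ell$, they can be rewritten as

$$\sum_\ell k_\ell(k_\ell+e_\ell)\ge\frac{k(k+1)}2\quad\text{whenever }0\le k_\ell\le\bar k_\ell,\qquad k=\sum_\ell k_\ell.\tag{5}$$

The left side counts the ways of tilting a candidate toward the $k$ directions it has missed. The right side is one more than the number of linear constraints we impose to obtain a direction of negative curvature. The harder part of the theorem is that this count can never be improved.

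**Corollary 1.** *(i) With no spare dimensions, the conditions of Theorem 1 hold if and only if at most one group has $0<d_\ell<p_\ell$.*

*(ii) Suppose $g\ge2$, $d_\ell=d_0\ge1$, $w_\ell=w$, and $p_\ell\ge w+d_0$ for all $\ell$. Then they hold if and only if $w>d/2$.*

By (i), partial dimension reduction, in which only one group is reduced, is always safe. The theorem also covers unequal allocations. For three large single-index groups, the spare dimensions $(1,1,1)$ and $(0,1,2)$ are safe. The allocations $(0,1,1)$ and $(0,0,100)$ are not.

## 4 The special case of two groups

With two groups, we can remove the rank condition and determine how much correlation a trap requires. Let $\rho$ be the first canonical correlation between the groups.

**Theorem 2.** *Let $g=2$.*

*(i) If $e_1+e_2\ge1$, or if $\rho<4/5$, then $F$ is benign for every $M$, of any rank.*

*(ii) Let $0<d_\ell=w_\ell<p_\ell$ for $\ell=1,2$, and let $4/5<\rho<1$. Then there are a $\Sigma$ with first canonical correlation $\rho$ and an $M$ of rank $d$ for which $F$ has a nondegenerate spurious local minimizer.*

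The threshold does not depend on the group sizes or on the numbers of indices. This is because every spurious point contains a configuration with one fitted and one missed direction per group, on which the Hessian can be evaluated explicitly.

## 5 Sample-level consequences

Let $\hat F$ be (1) evaluated at estimates $\hat\Sigma$ and $\hat M$ from $n$ observations, with $p$ fixed. Write $P_{\mathcal T}$ for the orthogonal projection on $\mathcal T$.

**Theorem 3.** *Suppose $F$ is benign and $\|\hat\Sigma-\Sigma\|+\|\hat M-M\|=O_P(n^{-1/2})$. Then*

$$\sup\|(I-P_{\mathcal T})P_{\mathcal T^*}\|=O_P(n^{-1/2}),$$

*where the supremum is over all second-order points $\mathcal T$ of $\hat F$. If there are no spare dimensions, then with probability tending to one the global minimizer is the only second-order point of $\hat F$.*

Under these conditions, any algorithm that reaches a second-order point captures the envelope at the root-$n$ rate, regardless of where it starts.

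## 6 Examples

In both examples the subscript $i$ is taken modulo 3, all $V$'s, $\epsilon$'s and $\eta$'s are independent standard normal variables, and $d_\ell=w_\ell=1$.

**Example 1: A cycle of three groups.** Let group $i$ be $(Z_i,V_i)$, with $Z_i=\gamma V_{i-1}+\epsilon_i$. Let $M$ be the projection on the three $Z$ coordinates. The span of the three $V$ coordinates is stationary. Tilting $V_i$ to $V_i+x_iZ_i$ gives, by (3),

$$H=(\gamma^2-1)(x_1^2+x_2^2+x_3^2).$$

So this span is a spurious local minimizer when $\gamma>1$. The first canonical correlation between any group and the other two is $\gamma/\sqrt{1+\gamma^2}$, which then need only exceed $1/\sqrt2$. Thus the constant $4/5$ does not extend to three groups.

**Example 2: A trap at the starting value.** Guo et al. start groupwise SIR (gSIR) at assembled SIR (Li, 2009), which applies SIR to each group separately. Consider the six groups $(Z_{i+},V_{i+})$ and $(Z_{i-},V_{i-})$, where

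$$I_i=V_{i-1,+}+V_{i-1,-}+\epsilon_i,\qquad Z_{i\pm}=I_i\pm3\eta_i,\qquad P(Y=\pm i\mid X)=\frac{1\pm\tanh I_i}{6}.$$

Since $I_i=(Z_{i+}+Z_{i-})/2$, the groupwise central subspace is spanned by the six $Z$ coordinates. Let $\mathcal T_0$ be the span of the six $V$ coordinates.

**Proposition 1.** *In Example 2, take an i.i.d. sample and one slice for each value of $Y$. The global minimizer of $\hat F$ is consistent. However, the gSIR iterates started at assembled SIR converge in probability to $\mathcal T_0$ as $n\to\infty$, uniformly in the number of iterations.*

The algorithm thus retains exactly the six irrelevant predictors. A consistent starting value is nonetheless easy to obtain. The $\ell$th diagonal block of $M$ spans $\mathcal T_\ell^*$, so one can use the leading $d_\ell$ eigenvectors of the corresponding block of $\hat M$.

## 7 Discussion

We have characterized the working dimensions for which correlation between groups cannot create a trap in the envelope objective, and found the sharp correlation threshold for two groups.

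Several questions remain. First, for three or more groups and $\operatorname{rank}(M)<d$, we prove connectedness of the sublevel sets, which does not exclude non-strict spurious minimizers. Second, the sharp correlation threshold for three groups is not determined here; Example 1 bounds it above by $1/\sqrt2$. Third, we do not prove that alternating least squares avoids saddle points. Finally, order determination also evaluates the objective at working dimensions below the true ones, which our results do not cover.

## Appendix: proofs

We use two standard facts about semialgebraic sets (Bochnak et al., 1998, Chapter 2). They have finitely many connected components. Also, under a semialgebraic map, the image has dimension at most that of the domain, which is at most the dimension of the image plus the largest dimension of a fiber.

### Proof of Lemma 1

At $(B+\Delta,f+h)$ the objective is $\|R-\Delta f-Bh-\Delta h\|_\Sigma^2$. Since $B^\top\Sigma R=0$, this equals

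$$\|R\|_\Sigma^2-2\langle R,\Delta f\rangle+\|\Delta f+Bh\|_\Sigma^2-2\langle R,\Delta h\rangle$$

plus terms of order at least three in $(\Delta,h)$. With or without those terms, the minimizing $h$ is $O(\|\Delta\|)$. This gives (2). Substituting $h=h'-\Lambda f$ and minimizing over $h'$ gives (3). ∎

### Three auxiliary lemmas

**Lemma 2.** *Let $Z$ be a block-diagonal $p\times k$ matrix such that $(B,Z)$ has full column rank, and suppose $U=ZA+BA_0$. Write $Z=Z^\perp+B\Gamma$ with $B^\top\Sigma Z^\perp=0$. Put $S=(Z^\perp)^\top\Sigma Z^\perp$ and $N=AA^\top$. If $D$ is block diagonal with $DA_0=0$, and $K=D\Gamma$, then*

$$\langle R,ZDf\rangle=\operatorname{tr}(SKN),$$

$$H(ZD)=\operatorname{tr}(SKNK^\top)+2\operatorname{tr}(SK^2N)-\|Q^{-1/2}D^\top SA\|^2.\tag{6}$$

*Proof.* We have $R=Z^\perp A$, $f=\Gamma A+A_0$, and $Df=KA$. For $\Delta=ZD$, we have $\Lambda=\Gamma D$ and $\Delta^\perp=Z^\perp D$. Substitute these into Lemma 1. ∎

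**Lemma 3.** *Let $k_\ell\ge1$, $e_\ell\ge0$, and $k=\sum k_\ell$. Let $s_1\le\cdots\le s_k$ be the numbers $e_\ell+2i$, $0\le i<k_\ell$. Suppose that $s_1+\cdots+s_j\ge\binom j2$ holds for $j<k$ and fails for $j=k$.*

*Then there exist an invertible $k\times k$ matrix $A$ and a matrix $f$, whose row blocks $f_\ell\in\mathbb R^{(k_\ell+e_\ell)\times k}$ have full row rank, with the following property. For every nonzero block-diagonal $D$ with blocks of size $k_\ell\times(k_\ell+e_\ell)$, the matrix $\Xi=A^{-1}Df$ satisfies*

$$\operatorname{tr}\Xi=0,\qquad \|\Xi\|^2+2\operatorname{tr}(\Xi^2)>0.$$

*Proof.* The hypotheses give $s_k\le\binom k2-1-\binom{k-1}2=k-2$. Hence $c_\ell=k-k_\ell-e_\ell\ge k_\ell$. Consider matrices $A$ with row blocks $A_\ell\in\mathbb R^{k_\ell\times k}$, and matrices $C_\ell\in\mathbb R^{k\times c_\ell}$. Define

$$\mathcal X=\{\Xi\in\mathbb R^{k\times k}:A_\ell\,\Xi\,C_\ell=0\text{ for all }\ell\}.$$

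If $A$ and all $C_\ell$ have full rank, choose $f_\ell$ with kernel $\operatorname{span}(C_\ell)$. Then $\mathcal X$ is the space of all matrices $A^{-1}Df$.

Let $\mathcal L$ be the space of strictly lower triangular matrices. Let $J_i$ have a one in position $(i,i)$ and zeros elsewhere.

**Step 1.** We show that for generic $A$ and $C_\ell$,

$$\mathcal X\cap(\mathcal L+\mathbb RJ_i)=\{0\},\qquad i=1,\dots,k.\tag{7}$$

Stratifying such an intersection by rank is an idea from Schubert calculus; see Belkale (2006).

The matrices of rank $r\ge1$ in $\mathcal L+\mathbb RJ_i$ form a set of dimension at most

$$\delta_r=rk-r(r+1)/2+1.$$

To see this, let $i_1<\cdots<i_r$ index the rows that are outside the span of the preceding rows. Row $i_t$ has $i_t-1$ free entries, except that one row may have one more. Each remaining row is determined by its coefficients on the selected rows above it, and row $i_t$ contributes $k-i_t-(r-t)$ such coefficients. Summing over $t$ gives $\delta_r$.

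Now fix $\Xi$ of rank $r$ and one group, and write $a=k_\ell$ and $c=c_\ell$. The pairs $(A_\ell,C_\ell)$ with $\operatorname{rank}(A_\ell\Xi)=j$ and $A_\ell\Xi C_\ell=0$ have codimension

$$(a-j)(r-j)+jc=(a-j)r+j(c-a+j).$$

As $s$ runs over the scores of this group, $k-1-s$ takes the values $c-a+1,c-a+3,\dots,c+a-1$. The $j$ smallest of these sum to $j(c-a+j)$. So, whatever $j$ is, the codimension is at least $\sum_s\min(r,k-1-s)$.

The groups involve separate parameters. Hence the parameters for which $\Xi\in\mathcal X$ have codimension at least

$$\kappa_r=\sum_{t=1}^k\min(r,k-1-s_t).$$

Let $u$ be the number of $t$ with $k-1-s_t<r$. If $u=0$, then $\kappa_r=kr\ge\delta_r$. If $u\ge1$, the $u$ largest scores sum to at most

$$\binom k2-1-\binom{k-u}2=uk-\frac{u(u+1)}2-1.$$

Therefore

$$\kappa_r\ge(k-u)r+\frac{u(u-1)}2+1=\delta_r+\frac{(u-r)(u-r-1)}2\ge\delta_r.$$

We may normalize $\|\Xi\|=1$, which leaves at most $\delta_r-1$ dimensions for $\Xi$. Thus the parameters violating (7) have positive codimension. Fix parameters of full rank that satisfy (7).

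**Step 2.** By (7), no $J_i$ belongs to $\mathcal X+\mathcal L$. So some linear functional $\Xi\mapsto\operatorname{tr}(\Xi\Theta)$ vanishes on $\mathcal X+\mathcal L$ and is nonzero at every $J_i$. This makes $\Theta$ lower triangular with nonzero diagonal, so that $\mathcal L\Theta=\mathcal L$. Replace $f$ by $f\Theta$, and hence $\mathcal X$ by $\mathcal X\Theta$. Now all members of $\mathcal X$ have trace zero, and still $\mathcal X\cap\mathcal L=\{0\}$.

**Step 3.** Write $\Xi=\Xi_-+\Xi_+$, with $\Xi_-\in\mathcal L$ and $\Xi_+$ upper triangular. Since $\mathcal X\cap\mathcal L=\{0\}$, there is a constant $c_0$ with $\|\Xi_-\|\le c_0\|\Xi_+\|$ on $\mathcal X$.

Let $T=\operatorname{diag}(\eta,\eta^2,\dots,\eta^k)$ with $0<\eta<1$, and replace $(A,f)$ by $(AT^{-1},fT^{-1})$. This changes $\Xi$ to $T\Xi T^{-1}$. It preserves the trace and multiplies entry $(i,j)$ by $\eta^{i-j}$. On the new space, $\|\Xi_-\|\le c_0\eta\|\Xi_+\|$. If $c_0\eta\le1/8$, then

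$$\operatorname{tr}(\Xi^2)\ge-2\|\Xi_-\|\,\|\Xi_+\|\ge-\|\Xi\|^2/4.$$

Finally, $\Xi\ne0$ when $D\ne0$, because each $f_\ell$ has full row rank. ∎

**Lemma 4.** *Suppose $F$ has a nondegenerate spurious minimizer at which every $f_\ell$ has full row rank. Add to the groups any numbers of predictors of two kinds. The first kind raises each of $p_\ell$, $d_\ell$, $w_\ell$ and $\operatorname{rank}(M)$ by one. The second raises only $p_\ell$. This can be done so that a nondegenerate spurious minimizer persists and the nonzero canonical correlations between groups are unchanged.*

*Proof.* Give the new predictors unit variance and no correlation with any other predictor. Let $B_0$ hold the coordinate vectors of the first kind. Replace $U$ by $(U,\beta B_0)$ and $B$ by $(B,B_0)$. Then $f$ becomes $f\oplus\beta I$, and $R$ becomes $(R,0)$.

A tangent direction has the form $(\Delta_1+G_1,\Delta_0+G_0)$. Here the columns of $\Delta_1$ and $\Delta_0$ lie in fixed complements of the $\mathcal T_\ell$ within the old coordinates. Those of $G_1$ and $G_0$ lie in the coordinates of the second kind. The linear term of Lemma 1 is $-2\langle R,\Delta_1f\rangle=0$. By (3), the new quadratic form is

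$$H(\Delta_1)+\|G_1f\|^2+\beta^2\big(\|\Delta_0^\perp\|_\Sigma^2+\|G_0\|^2\big)-\|\Delta_0^\top\Sigma R\|^2.$$

This is positive definite for large $\beta$. ∎

### Proof of Theorem 1

**1. Proof that (a) implies (b).** Let $\mathcal T$ be stationary with $F(\mathcal T)>0$. Put $k_\ell=d_\ell-\dim(\mathcal T_\ell\cap\mathcal T_\ell^*)$. Then $k=\sum k_\ell\ge1$. Also $k_\ell\le\bar k_\ell$, because $w_\ell+k_\ell=\dim(\mathcal T_\ell+\mathcal T_\ell^*)\le p_\ell$.

Let the $\ell$th block of $Z$ span a complement of $\mathcal T_\ell\cap\mathcal T_\ell^*$ in $\mathcal T_\ell^*$. Choose $b_\ell$ so that its first $d_\ell-k_\ell$ columns span $\mathcal T_\ell\cap\mathcal T_\ell^*$. Then $U=ZA+BA_0$, and the rows of $A_0$ for the other $k_\ell+e_\ell$ columns of $b_\ell$ are zero. Since $\operatorname{rank}(M)=d$, the matrix $A$ has full row rank. So both $N$ and $S$ are positive definite.

Consider block-diagonal $D$ supported on those other columns. They satisfy $DA_0=0$, and by (5) they form a space of dimension at least $k(k+1)/2$. The symmetric $k\times k$ matrices modulo multiples of $N$ have dimension $k(k+1)/2-1$. Hence some such $D\ne0$ satisfies

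$$KN+NK^\top=\alpha N\quad\text{for a scalar }\alpha.$$

Stationarity gives $0=2\operatorname{tr}(SKN)=\alpha\operatorname{tr}(SN)$, so $\alpha=0$. Thus $\operatorname{tr}(SK^2N)=-\operatorname{tr}(SKNK^\top)$, and (6) becomes

$$H(ZD)=-\operatorname{tr}(SKNK^\top)-\|Q^{-1/2}D^\top SA\|^2.$$

This is negative, because $SA$ has full row rank and $D\neq0$. So $\mathcal T$ is not a second-order point.

**2. Proof that (b) implies (c).** First let $M$ have rank $d$. A nonempty sublevel set is compact and semialgebraic, so it has finitely many components. A minimizer of $F$ on a component is therefore a local minimizer on $\mathbb G$, and by (b) it lies in $\mathbb G_0$. Since $\mathbb G_0$ is connected, there is only one component.

For general $M$, let $F_0$ be the objective with kernel matrix $P_{\mathcal T^*}$, and let $C=\max F_0$. For $\varepsilon>0$, the matrix $M+\varepsilon P_{\mathcal T^*}$ has rank $d$, envelope $\mathcal T^*$, and objective $F+\varepsilon F_0$. For $t\ge0$, the sets

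$$\{F+\varepsilon F_0\le t+\varepsilon C\}$$

are thus compact and connected. They decrease to $\{F\le t\}$ as $\varepsilon\downarrow0$, so that set is connected.

**3. Proof that (c) implies (a), and of the last assertion.** Suppose (a) first fails at $j=k$. Let $k_\ell$ of the $k$ smallest scores come from group $\ell$, and call the group *active* if $k_\ell\ge1$. Apply Lemma 3 to the active groups to obtain $A$ and $f$.

For now keep only the active groups, and give group $\ell$ exactly $2k_\ell+e_\ell$ coordinates. Assign $k_\ell+e_\ell$ of them to $B$ and $k_\ell$ to $Z$. Set $U=ZA$, $\Gamma=fA^{-1}$, and $Z^\perp=Z-B\Gamma$. Define $\Sigma$ through the basis $(B,Z^\perp)$ by

$$B^\top\Sigma B=\tau I,\qquad B^\top\Sigma Z^\perp=0,\qquad (Z^\perp)^\top\Sigma Z^\perp=(AA^\top)^{-1}.$$

The optimal coefficient matrix at $B$ is $\Gamma A=f$, and $F=k>0$ there. Every tangent direction has the form $ZD$. In Lemma 2 we have $S=N^{-1}$ and $K=A\Xi A^{-1}$, where $\Xi=A^{-1}Df$. Hence

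$$\langle R,ZDf\rangle=\operatorname{tr}\Xi=0,\qquad H(ZD)=\|\Xi\|^2+2\operatorname{tr}(\Xi^2)-\tau^{-1}\|A^{-1}D\|^2.$$

By Lemma 3, $H$ is positive definite for large $\tau$. So $\operatorname{span}(B)$ is a nondegenerate spurious minimizer.

Using Lemma 4, add to each active group $d_\ell-k_\ell$ predictors of the first kind and $p_\ell-w_\ell-k_\ell\ge0$ of the second. This gives the prescribed dimensions. Call the resulting minimizer $\mathcal T_0$.

Make each inactive group uncorrelated with all the others. Give it a diagonal block of rank $d_\ell$ in $M$, with zero off-diagonal blocks. Then $M$ has rank $d$, and $F$ is the objective of the active groups plus one nonnegative term for each inactive group. Extend $\mathcal T_0$ by choices that make these terms zero. The result is a spurious local minimizer. At every point of its sublevel set, the active part either equals $\mathcal T_0$ or lies outside a fixed neighborhood of $\mathcal T_0$. The global minimizers are of the latter type, so the sublevel set separates them from our point. ∎

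### Proof of Corollary 1

In (i), two groups with $0<d_\ell<p_\ell$ give $s_1=s_2=0$, violating (a). A single such group has scores $0,2,4,\dots$, which satisfy (a).

In (ii), taking every $k_\ell=d_0$ in (5) gives $w\ge(d+1)/2$, that is, $w>d/2$. Conversely, $\sum k_\ell^2\ge k^2/g$. So (5) holds if $w-d_0+k/g\ge(k+1)/2$ for $1\le k\le d$. Since $g\ge2$, it suffices to check $k=d$, where this reads $w\ge(d+1)/2$. ∎

### Proof of Theorem 2

Suppose $\mathcal T$ is a spurious second-order point. Steps 1–4 prove (i), and Step 5 proves (ii).

**Step 1: There are no spare dimensions.** Put $G=\Sigma R$. Stationarity means $G_\ell f_\ell^\top=0$ for $\ell=1,2$.

If $G_\ell\ne0$, then $f_\ell$ has full row rank. Otherwise, take $\xi\ne0$ with $\xi^\top f_\ell=0$ and $z\in\mathcal S_\ell$ with $z^\top G\ne0$. The direction $\Delta$ with block $z\xi^\top$ has $\Delta f=0$ and $\Delta^\top\Sigma R\neq0$. Then (3) gives $H(\Delta)<0$, a contradiction.

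Define

$$\mathcal N_\ell=\ker U_\ell,\qquad \mathcal N_\ell^0=\mathcal N_\ell\cap\ker R,\qquad \mathcal R_1=R\,\mathcal N_2,\qquad \mathcal R_2=R\,\mathcal N_1,$$

and put $\nu_\ell=\dim\mathcal R_\ell$. We have $R^\top\Sigma R=R^\top\Sigma U=G_1^\top U_1+G_2^\top U_2$. Hence the map $r\mapsto R^\top\Sigma r$, which is injective on $\operatorname{span}(R)$, sends $\mathcal R_\ell$ into the row space of $G_\ell$. So $\nu_\ell\le\operatorname{rank}G_\ell$.

The kernel of $f_1$ contains the row space of $G_1$. It also contains $\mathcal N_1^0$, which is orthogonal to that row space and has dimension $m-d_1-\nu_2$. If $G_1\ne0$, the kernel has dimension $m-w_1$. Therefore

$$G_1\ne0\quad\Longrightarrow\quad\nu_1\le\operatorname{rank}G_1\le\nu_2-e_1,$$

and the same holds with the groups interchanged.

Since $R\ne0$, we may assume $G_1\ne0$. Then $\nu_2>0$, so $G_2\ne0$ as well. It follows that $e_1=e_2=0$ and that all these inequalities are equalities. This proves (i) when $e_1+e_2\ge1$. The equalities also show that $\ker f_\ell=R^\top\Sigma\mathcal R_\ell+\mathcal N_\ell^0$, and hence

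$$\text{row space of }f_\ell=\{\phi:\ R\phi\perp_\Sigma\mathcal R_\ell,\ \ \phi\perp\mathcal N_\ell^0\}.\tag{8}$$

**Step 2: Reduction to two directions per group.** We have $\mathcal R_1\cap\mathcal R_2=\{0\}$. Indeed, if $Rv_1=Rv_2$ with $v_\ell\in\mathcal N_\ell$, then $Uv_1-Uv_2\in\mathcal T$. Since $Uv_1\in\mathcal S_2$ and $Uv_2\in\mathcal S_1$, this forces $Uv_1\in\mathcal T$, and so $Rv_1=0$.

Choose $r_\ell\in\mathcal R_\ell$ with $\|r_\ell\|_\Sigma=1$ to maximize $s=\langle r_1,r_2\rangle$. Then $0\le s<1$, $r_2-sr_1\perp_\Sigma\mathcal R_1$, and $r_1-sr_2\perp_\Sigma\mathcal R_2$.

Among $v_\ell\in\mathcal N_\ell$ with $Rv_1=r_2$ and $Rv_2=r_1$, minimize the positive definite form $\|v_1\|^2+\|v_2\|^2-2s\,v_1^\top v_2$. Put

$$\phi_1=v_1-sv_2,\qquad\phi_2=v_2-sv_1.$$

The normal equations give $\phi_\ell\perp\mathcal N_\ell^0$. By (8), $\phi_\ell$ lies in the row space of $f_\ell$. The $\phi_\ell$ are linearly independent, since their images under $R$ are.

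Let $B_\ell$ be the columns of $B$ in group $\ell$, and define

$$a_\ell=B_\ell f_\ell v_\ell,\qquad z_1=r_1+a_2,\qquad z_2=r_2+a_1.$$

Then $a_\ell\in\mathcal T_\ell$, and $z_1=Uv_2-B_1f_1v_2\in\mathcal S_1$. Similarly $z_2\in\mathcal S_2$. The $r$'s are $\Sigma$-orthogonal to the $a$'s. Let $S$ and $\Phi$ be the Gram matrices of $(r_1,r_2)$ and $(a_1,a_2)$ in the $\Sigma$ inner product.

**Step 3: The correlation bound.** Assume $\rho<4/5$. Then $\|x-x'\|_\Sigma^2<9\|x+x'\|_\Sigma^2$ for $x\in\mathcal S_1$ and $x'\in\mathcal S_2$, not both zero.

For a symmetric $2\times2$ matrix $C$, write $C[\xi]=\xi^\top C\xi$, and let $\bar C$ be $C$ with its off-diagonal signs reversed. Given $\xi\ne\zeta$ in $\mathbb R^2$, put $\eta=(\xi-\zeta)/2$ and

$$x=(\xi_1-\eta_1)a_1+\eta_2z_1,\qquad x'=\eta_1z_2+(\xi_2-\eta_2)a_2.$$

Then $\|x+x'\|_\Sigma^2=\Phi[\xi]+S[\eta]$ and $\|x-x'\|_\Sigma^2=\bar\Phi[\zeta]+\bar S[\eta]$. Hence

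$$\bar\Phi[\zeta]<9\Phi[\xi]+W[\xi-\zeta],\qquad W=\frac{9S-\bar S}4=\begin{pmatrix}2&5s/2\\5s/2&2\end{pmatrix}.\tag{9}$$

Taking $\xi=0$ shows that $W$ is positive definite, so $s<4/5$.

Put $\theta=9/(16-25s^2)$ and $\Phi_0=(\theta S)^{-1}$. A direct calculation gives $\bar\Phi_0^{-1}=(9\Phi_0)^{-1}+W^{-1}$. Thus

$$\min_\xi\{9\Phi_0[\xi]+W[\xi-\zeta]\}=\bar\Phi_0[\zeta],$$

and for $\zeta\ne0$ the minimizer differs from $\zeta$.

Let $\lambda$ be the smallest number with $\Phi\preceq\lambda\Phi_0$. If $\lambda\ge1$, then (9) at this minimizer gives $\bar\Phi\prec\lambda\bar\Phi_0$. That means $\Phi\prec\lambda\Phi_0$, contradicting minimality. We may therefore fix $\lambda\in(0,1)$ with $\Phi\preceq\lambda\Phi_0$.

**Step 4: The Hessian.** Put $\hat\phi_\ell=\phi_\ell/\|\phi_\ell\|$, $c=-\hat\phi_1^\top\hat\phi_2$, $q=sc$, and

$$\alpha_1=\frac{\|\phi_1\|}{\|\phi_2\|}-q,\qquad\alpha_2=\frac{\|\phi_2\|}{\|\phi_1\|}-q.$$

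Define $u_1,u_2\in\operatorname{span}(\phi_1,\phi_2)$ by $u_1^\top\hat\phi_2=u_2^\top\hat\phi_1=1$ and $u_\ell^\top\hat\phi_\ell=0$. Then $\|u_\ell\|^2=1/(1-c^2)$ and $u_1^\top u_2=c/(1-c^2)$.

Let $y\in\mathbb R^2$ and $\chi_1,\chi_2\in\operatorname{span}(\phi_1,\phi_2)$. Choose $\omega_\ell$ with $\omega_\ell^\top f_\ell=\hat\phi_\ell^\top$. In (2), give $\Delta$ the blocks $y_\ell z_\ell\omega_\ell^\top$, and take $h_\ell=f_\ell v_\ell\psi_\ell^\top$, where

$$\psi_1=\chi_1-y_2\hat\phi_2,\qquad\psi_2=\chi_2-y_1\hat\phi_1.$$

Then

$$\Delta f+Bh=\sum_\ell(y_\ell r_\ell\hat\phi_\ell^\top+a_\ell\chi_\ell^\top),\qquad\langle R,\Delta h\rangle=\sum_\ell y_\ell(\hat\phi_\ell^\top v_\ell)\langle R\psi_\ell,r_\ell\rangle.$$

From $(1-s^2)v_1=\phi_1+s\phi_2$ we get $\hat\phi_1^\top v_1=\alpha_1\|\phi_2\|/(1-s^2)$. Also, $\langle R\psi,r_1\rangle=(1-s^2)\,u_1^\top\psi/\|\phi_2\|$ for $\psi\in\operatorname{span}(\phi_1,\phi_2)$. The same identities hold with the indices interchanged. So the expression minimized in (2) equals

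$$y_1^2+y_2^2+2(\alpha_1+\alpha_2-q)y_1y_2+\sum_{i,j}\Phi_{ij}\chi_i^\top\chi_j-2\sum_\ell y_\ell\alpha_\ell u_\ell^\top\chi_\ell.$$

Replace $\Phi$ by its upper bound $\lambda\Phi_0$ and minimize over $\chi_1,\chi_2$. With $\mu=\theta/\{\lambda(1-c^2)\}$, we obtain

$$H(\Delta)\le y_1^2+y_2^2+2(\alpha_1+\alpha_2-q)y_1y_2-\mu(\alpha_1^2y_1^2+\alpha_2^2y_2^2+2q\alpha_1\alpha_2y_1y_2).\tag{10}$$

At a second-order point, the right side is nonnegative for all $y$. The identity

$$(4-5q)^2-(16-25s^2)(1-c^2)=(4c-5s)^2$$

gives $\mu>9/(4-5q)^2$. Moreover, $|q|<4/5$ and $\alpha_1+\alpha_2\ge2(1-q)$.

Some $\alpha_\ell$ is at least $1-q$. Taking $y$ to be the corresponding coordinate vector gives $\mu(1-q)^2\le1$. Hence $3(1-q)<4-5q$, that is, $q<1/2$.

Next take $y=(1,-1)$, and use

$$\alpha_1^2+\alpha_2^2-2q\alpha_1\alpha_2\ge\tfrac12(1-q)(\alpha_1+\alpha_2)^2\ge2(1-q)^3.$$

This gives $\mu(1-q)^3\le3q-1$. Consequently,

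$$0<(3q-1)(4-5q)^2-9(1-q)^3=(2q-1)(6q-5)(7q-5).$$

The right side is negative for $q<1/2$. This contradiction proves (i).

**Step 5: Sharpness.** Let $4/5<\rho<1$, and set

$$s=\sqrt{\rho/2},\qquad c=\frac1{2s},\qquad\theta=\frac{1-\rho^2}{\rho^2-s^2}.$$

Take $p_1=p_2=m=2$, with a basis $(a_\ell,z_\ell)$ of $\mathcal S_\ell$. Put $r_1=z_1-a_2$ and $r_2=z_2-a_1$. Define $\Sigma$ by making the $r$'s orthogonal to the $a$'s, with Gram matrices

$$S=\begin{pmatrix}1&s\\s&1\end{pmatrix},\qquad\Phi=(\theta S)^{-1}.$$

The pair $(a_\ell,z_\ell+sa_\ell)$ is then $\Sigma$-orthogonal. After normalizing these pairs, the cross-covariance of the two groups is

$$\begin{pmatrix}-s&\sqrt{\rho^2-s^2}\\\sqrt{\rho^2-s^2}&s\end{pmatrix}.$$

Both canonical correlations therefore equal $\rho$.

Choose unit vectors $\phi_1,\phi_2\in\mathbb R^2$ with inner product $-c$. Define $v_1,v_2$ by $\phi_1=v_1-sv_2$ and $\phi_2=v_2-sv_1$. Define $R$ by $Rv_1=r_2$ and $Rv_2=r_1$, and put

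$$B=(a_1,a_2),\qquad f_\ell=\frac{\phi_\ell^\top}{\phi_\ell^\top v_\ell},\qquad U=R+Bf.$$

Then $Uv_2$ and $Uv_1$ are nonzero members of $\mathcal S_1$ and $\mathcal S_2$, respectively. So $d_1=d_2=1$ and $M$ has rank two. Since $B^\top\Sigma R=0$ and $\langle R\phi_\ell,z_\ell\rangle=0$, the point $\operatorname{span}(B)$ is stationary.

The choices in Step 4 now exhaust all tangent directions and all $h$. Thus (10) holds with equality, with $q=\alpha_1=\alpha_2=1/2$ and $\mu=\theta/(1-c^2)=(1-\rho^2)/(\rho-1/2)^2$. That is,

$$H=\left\{1-\frac{1-\rho^2}{(2\rho-1)^2}\right\}(y_1^2+y_1y_2+y_2^2).$$

This is positive definite because $\rho>4/5$. Lemma 4 extends the example to the prescribed dimensions. ∎

### Proof of Theorem 3

The objective (1) is smooth in $(\mathcal T,\Sigma,M)$, and $\mathbb G$ is compact. So $\hat F-F$ and its first two derivatives are uniformly $O_P(n^{-1/2})$.

Since $F$ is benign, the continuous function $\|\nabla F\|+\max\{0,-\lambda_{\min}(\nabla^2F)\}$ is bounded away from zero outside any open neighborhood of $\mathbb G_0$. With probability tending to one, all second-order points of $\hat F$ therefore lie in that neighborhood.

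On $\mathbb G_0$ we have $R=0$, so $H(\Delta)=\|\Delta^\perp f\|_\Sigma^2$. This vanishes exactly when $\Delta f$ has its columns in $\mathcal T$, that is, when $\Delta$ is tangent to $\mathbb G_0$. The Hessian is thus positive definite in the normal directions. Hence $\operatorname{dist}(\mathcal T,\mathbb G_0)\le C\|\nabla F(\mathcal T)\|$ near $\mathbb G_0$, for some constant $C$. At a stationary point of $\hat F$, the right side is $O_P(n^{-1/2})$ uniformly. The function $\|(I-P_{\mathcal T})P_{\mathcal T^*}\|$ is Lipschitz and vanishes on $\mathbb G_0$, so the rate follows.

Without spare dimensions, $\mathbb G_0$ is a single point. With probability tending to one, $\hat F$ is strictly convex on a fixed coordinate ball around it, and so has at most one stationary point there. ∎

### Proof of Proposition 1

By (4), up to scale, the columns of $U$ are the coefficient vectors of $I_1,I_2,I_3$. The envelope is spanned by the $Z$ coordinates and is the unique zero of $F$. Uniform convergence of $\hat F$ gives consistency of its global minimizer.

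Identify a coefficient vector with the random variable it defines. At $\mathcal T_0$ we have $Q=I$, and column $i$ of $R$ is $\epsilon_i$. The row of $f$ for $V_{i\pm}$ is the $(i+1)$th unit vector. Tilt $V_{i\pm}$ to $V_{i\pm}+x_{i\pm}Z_{i\pm}$.

Column $i+1$ of $\Delta f$ involves only $Z_{i\pm}$, and that of $\Delta\Lambda f$ involves only $Z_{i-1,\pm}$. Both are uncorrelated with $\epsilon_{i+1}$. So $\mathcal T_0$ is stationary, and (3) gives

$$H=\sum_i\{(x_{i+}+x_{i-})^2+9(x_{i+}-x_{i-})^2-x_{i+}^2-x_{i-}^2\}=\frac12\sum_i\{(x_{i+}+x_{i-})^2+17(x_{i+}-x_{i-})^2\}.$$

Thus $\mathcal T_0$ is a nondegenerate spurious minimizer.

The group $(Z_{i\pm},V_{i\pm})$ has covariance matrix $\operatorname{diag}(12,1)$. Also, $\operatorname{cov}(Z_{i\pm},I_j)=3\cdot1\{j=i\}$ and $\operatorname{cov}(V_{i\pm},I_j)=1\{j=i+1\}$. The covariance of the group's inverse mean is therefore proportional to $\operatorname{diag}(9,1)$. Its SIR eigenvalues are proportional to $3/4$ and $1$, and the larger one belongs to $V_{i\pm}$. So assembled SIR converges in probability to $\mathcal T_0$.

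One sweep of gSIR is a map on subspaces that never increases $\hat F$. It is jointly continuous in $(\mathcal T,\hat\Sigma,\hat M)$ near $(\mathcal T_0,\Sigma,M)$, because every $f_\ell$ is nonzero there and both least squares steps have unique solutions. At $(\Sigma,M)$ it fixes $\mathcal T_0$, by stationarity.

Take a closed ball $\mathcal B$ around $\mathcal T_0$ on which $\mathcal T_0$ is the unique minimizer of $F$. Let $\mathcal B'\subset\mathcal B$ be any sufficiently small open ball around $\mathcal T_0$. With probability tending to one, the sweep maps $\mathcal B'$ into $\mathcal B$, the starting value lies in $\mathcal B'$, and its objective value is below $\min_{\mathcal B\setminus\mathcal B'}\hat F$. By induction, all iterates then lie in $\mathcal B'$. ∎
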